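# Preserving Distances with Lasso Codes on Low Loss Dictionaries: A Threshold of 2K+1 Dimensions for K-Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse codes are used as features on the understanding that they reflect distances between data points. We determine how far this holds for the lasso with a fixed penalty $\lambda\in(0,1)$, on dictionaries whose expected loss tends to its infimum. The data have a smooth positive density on a closed $K$-dimensional submanifold of the unit sphere of $\mathbb R^d$, either symmetric about the origin or disjoint from its reflection. We call the code faithful at a point if distances to nearby points are at most a fixed multiple of the distances between their codes. First, we prove that the faithful fraction of the data is asymptotically at most $\Pr[\mathrm{Bin}(K,\lambda)\le d-K-1]$. Second, we approach this bound with codewords placed on a tube around the manifold. For $d\ge 2K+1$ their codes preserve all pairwise distances, rescaled and truncated, up to a constant factor. Finally, we show that dictionaries minimizing the expected loss for their size waste the extra dimensions: their faithful fraction tends to $(1-\lambda)^K$ for every $d$.

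## 1 Introduction

Suppose that a unit vector $x\in\mathbb R^d$ is to be represented on a dictionary $B=[b_1,\dots,b_m]$ of unit codewords. For $0<\lambda<1$, its *code* $w(x)$ solves

$$\ell_B(x)=\min_w\ \tfrac12\|x-Bw\|^2+\lambda\|w\|_1. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm, and ties are broken by taking the solution of least Euclidean norm. The loss is at least $\lambda-\lambda^2/2$, with equality when $x$ is a codeword. For data distributed according to $\mu$, dictionary learning therefore minimizes the *excess loss*

$$\Delta(B)=\int\delta\,d\mu,\qquad \delta(x)=\ell_B(x)-(\lambda-\lambda^2/2). \tag{2}$$

Xiang, Xu and Ramadge [1] proposed learning dictionaries on randomly projected data. Their Theorem 3 supports this for data on a $K$-dimensional manifold. If two points use the same codewords of an optimal dictionary, then their distance is controlled by the distance between their codes, the coherence of the dictionary, and their two residuals.

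The difficulty is that a normalized point always has a residual of length at least $\lambda$. So the theorem does not show that the code separates nearby points. For that, one needs the inequality without residuals:

$$\|x-x'\|\le C\,\|w(x)-w(x')\|. \tag{3}$$

The effect of projection on a manifold is well understood [2, 3], but those results do not address the coding step. We ask how many dimensions that step needs, and whether learning makes use of them. The answers are expressed through

$$\beta=\Pr[\mathrm{Bin}(K,\lambda)\le d-K-1]. \tag{4}$$

First (§2), we prove that for every dictionary, (3) holds locally on at most a fraction $\beta+O(\sqrt\Delta)$ of the manifold. Low loss dictionaries thus need $d\ge2K+1$ to satisfy (3) everywhere. This is so even when the data span only $K+1$ dimensions. The proof uses the Jacobian of the lasso fit [4, 5], the divergence structure of determinants [6], and a Bernoulli count borrowed from determinantal processes [7]. The closest earlier result we know is the binomial formula of Edelsbrunner and Nikitenko [8, Corollary 5.1] for volumes in the mixed complex [9]. It corresponds to flat data with all codewords in the same flat. We allow curvature and arbitrary codewords, and this freedom produces the dependence on $d$.

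Second (§3), we show that $\beta$ is sharp for every manifold in our model, using dictionaries whose excess loss has the optimal order $m^{-2/K}$. When $d\ge 2K+1$ they satisfy (3) for all pairs, with no condition on supports or coherence. Moving codewords off the data is similar in spirit to the augmented form of the elastic net [10]. That form adds one dimension per codeword, whereas we need $K$ in total. We obtain general position by greedy perturbation, as in sliver removal for meshes [11].

Finally (§4), we prove that large dictionaries minimizing (2) achieve only the fraction $(1-\lambda)^K$, whatever $d$ is. Local coding of manifolds is studied in [12]. Delaunay supports are obtained in [13] from a locality penalty and an assumption of general position. We derive the corresponding local structure from optimality alone. Recent work on sparse autoencoders examines how manifolds are tiled [14, 15] and how optimality constrains a dictionary [16]. We know of no earlier dimension threshold for (3). Consequences for random projections are given in §5.

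## 2 Bounding the Faithful Fraction By Counting Dimensions

Throughout, $\mathcal X\subset S^{d-1}$ is a compact smooth submanifold without boundary, of dimension $K\ge1$. The probability measure $\mu$ has a smooth positive density $f$ on $\mathcal X$. We assume that $\mathcal X=-\mathcal X$ and that $f$ is even. Data with the scale indifference property of [1] are disjoint from their reflection. Since $w$ is odd, such data are covered by adding the reflection.

Let $\mathcal T_x$ be the tangent space at $x$ and $P$ the orthogonal projection onto it. The normal space within the sphere is $\mathcal N_x=(\mathcal T_x\oplus\mathbb Rx)^\perp$. Its dimension is $r=d-K-1$.

**Definition 1.** *The code is $C$-faithful at $x\in\mathcal X$ if (3) holds for all $x'\in\mathcal X$ close enough to $x$. The set of such $x$ is $F_C(B)$.*

It helps to treat the $2m$ vectors $\pm b_i$ as *atoms* carrying nonnegative weights. Write

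$$y=Bw(x),\qquad g=y-(1-\lambda)x,\qquad \theta=(x-y)/\lambda=x-g/\lambda .$$

The optimality conditions of (1) say that $\theta^Ta\le1$ for every atom $a$, with equality if $a$ has positive weight. We call an atom *tight* if equality holds and *active* if its weight is positive. Let $S$ be the set of active atoms, $B_S$ their matrix, $V$ their span, and $\Pi_S$ the orthogonal projection onto $V$.

We begin with some elementary facts; part (a) follows [4, 5]. Proofs of the lemmas appear in the supplemental material after the references.

**Lemma 1.** *(a) The maps $y$ and $w$ are Lipschitz on $\mathbb R^d$. Where the active set is $S$, we have $y=\Pi_Sx-\lambda(B_S^T)^\dagger\mathbf 1$, and the active weights are $B_S^\dagger y$.*

*(b) For unit $x$, $\ \|g\|^2\le2\delta(x)$ and $\lambda\|w\|_1\le\|y\|\le1$.*

*(c) If a unit vector $x$ is at distance $t$ from the nearest atom, then $\lambda(1-\lambda)^2t^2/4\le\delta(x)\le t^2/2$.*

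Let $\Delta_m^*$ be the least excess loss with $m$ codewords. By (c) and the usual covering and volume bounds of quantization [17], $\Delta_m^*=\Theta(m^{-2/K})$.

When the loss is low, $y$ is nearly parallel to $x$. One dimension of $V$ is spent on this direction, and a faithful code needs $K$ more.

**Lemma 2.** *For almost every $x\in F_C(B)$, either $\dim V\ge K+1$ or $\|g\|\ge\lambda(1-\lambda)/(C+1)$.*

In low ambient dimension, such a large $V$ must share directions with $\mathcal T_x$. In these directions $y$ moves at unit speed. Yet $y$ stays near $(1-\lambda)x$, so its average speed is only $1-\lambda$.

To measure this conflict, let $A(x)$ be the restriction of $P\Pi_SP$ to $\mathcal T_x$. Its $K$ eigenvalues lie in $[0,1]$. Draw $x\sim\mu$, toss $K$ independent coins with these eigenvalues as success probabilities, and let $N$ be the number of successes. The distribution of $N$ is nearly the same for all low loss dictionaries.

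Let $1/\tau$ bound the second fundamental form of $\mathcal X\subset\mathbb R^d$ on pairs of unit vectors, and put

$$\Gamma=\Big(\int\|\nabla\log f\|^2d\mu\Big)^{1/2}+3K^{3/2}/\tau .$$

**Lemma 3.** *For every dictionary and every integer $j$,*

$$\big|\Pr[N\ge j]-\Pr[\mathrm{Bin}(K,1-\lambda)\ge j]\big|\le\Gamma\sqrt{2\Delta(B)} .$$

**Theorem 1.** *For every dictionary $B$, of any size, and every $C>0$,*

$$\mu(F_C(B))\le\beta+\Gamma\sqrt{2\Delta(B)}+\frac{2(C+1)^2}{\lambda^2(1-\lambda)^2}\,\Delta(B). \tag{5}$$

*Proof.* If $\dim V\ge K+1$, then $\dim(V\cap\mathcal T_x)\ge 2K+1-d=K-r$. So $A(x)$ has at least $K-r$ eigenvalues equal to one, which forces $N\ge K-r$. By Lemma 3 this has probability at most $\beta+\Gamma\sqrt{2\Delta}$. Lemma 1(b) and Markov's inequality bound the probability of the other alternative in Lemma 2 by the last term of (5). □

For $d\le2K$ we have $\beta\le1-\lambda^K$, so (3) fails on a positive fraction of the data once $\Delta$ is small. The proof of Lemma 2 uses only pairs with the same active atoms. Restricting (3) to such pairs, as in [1], therefore does not help.

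Some condition on the loss is necessary. If all coordinates of the data exceed $\lambda$, the identity dictionary gives the dense isometric code $x-\lambda\mathbf 1$.

## 3 Placing the Dictionary on a Tube

To design a good dictionary we examine (1) under magnification. Fix a scale $h$ and write the atoms as $a_i=x+hu_i$. Give them weights $s\pi_i$, where $s\ge0$ and $\pi$ is a probability vector, and let $\bar u=\sum_i\pi_iu_i$. Since $x^Tu_i=-h\|u_i\|^2/2$, these weights have excess cost

$$\tfrac12(s-1+\lambda)^2+\tfrac12h^2\Big(s(1-s)\sum_i\pi_i\|u_i\|^2+s^2\|\bar u\|^2\Big). \tag{6}$$

Setting $s=1-\lambda$ leads to the local problem

$$Q^*(u)=\min_\pi Q_u(\pi),\qquad Q_u(\pi)=\lambda\sum_i\pi_i\|u_i\|^2+(1-\lambda)\|\bar u\|^2, \tag{7}$$

over finitely supported $\pi$.

Put $c=-(1-\lambda)\bar u/\lambda$. The partial derivatives of $Q_u$ are $\lambda\|u_i-c\|^2-\lambda\|c\|^2$. Hence $\pi$ is optimal exactly when it is supported on the points nearest to $c$. By strict convexity in $\bar u$, all minimizers have the same $c$. Let $I$ index the points nearest to it.

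**Lemma 4.** *Take a sequence of problems (1) with scales $h\to0$, unit inputs $x_h\to x$ and penalties tending to $\lambda$. Number the atoms, and suppose that $(a_i-x_h)/h\to u_i\in\mathbb R^d\cup\{\infty\}$ for each $i$, with at least one finite limit. Suppose also that for each $R$, the atoms within $Rh$ of $x_h$ eventually have indices in a fixed finite set. Form (7) from the finite limits. Then:*

*(a) $\delta(x_h)/h^2\to(1-\lambda)Q^*(u)/2$.*

*(b) Eventually every tight atom has its index in $I$. Every limit point of the normalized weights minimizes $Q_u$.*

*(c) Let $(u_i)_{i\in S}$ be affinely independent, and let $L$ be the span of their differences. Then $\Pi_S$ tends to the projection onto $\mathbb Rx\oplus L$, and $hB_S^\dagger$ tends to a matrix with kernel $L^\perp$.*

Now place the atoms at distance about $Mh$ from $\mathcal X$, with spacing about $h$ along it, where $M$ is a large constant. In (7) their normal displacements must nearly cancel. In general position this takes at least $r+1$ atoms. The active atoms then span $r$ directions that are almost normal to $\mathcal X$. These directions contribute little to $N$, but their slight tilt lets the weights record motion along $\mathcal X$.

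**Lemma 5.** *For every $\epsilon>0$ there is an $R$ such that, for all small $h$, there is a dictionary with $m=\Theta(h^{-K})$ and $\Delta\le Rh^2$ that has the following properties. For every $x\in\mathcal X$ and every input $\tilde x\in\mathbb R^d$ within $h^{3/2}$ of $x$:*

*(a) The solution of (1) is unique and $r+1\le|S|\le d$. The active atoms are within $Rh$ of $x$, and $\|B_S^\dagger\|\le R/h$.*

*(b) If $|S|\ge K+1$, then $\|\Pi_Sv\|\ge\|v\|/R$ for all $v\in\mathcal T_x$.*

*(c) If $\tilde x=x$, then $\Pr[N\ge|S|-r\mid x]\le\epsilon$.*

**Theorem 2.** *For every $\epsilon>0$ there are a constant $D=D(\mathcal X,\lambda,\epsilon)$ and a sequence of dictionaries with $m\to\infty$ and $\Delta\le Dm^{-2/K}$, whose lasso solutions on $\mathcal X$ are unique, have at most $d$ nonzeros, and satisfy*

$$D^{-1}\min\{1,m^{1/K}\|x-x'\|\}\le\|w(x)-w(x')\|\le D\min\{1,m^{1/K}\|x-x'\|\} \tag{8}$$

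*for all $x$ in a set of measure at least $\beta-\epsilon$ and all $x'\in\mathcal X$ close enough to $x$. If $d\ge2K+1$, then (8) holds for all $x,x'\in\mathcal X$.*

*Proof.* Apply Lemma 5 with $\epsilon/2$.

First let $0<\|x-x'\|\le2Rh$, and suppose that $|S|\ge K+1$ along the segment from $x'$ to $x$. The segment is within $O(h^2)$ of $\mathcal X$, and its unit direction $v$ is within $O(h)$ of the nearby tangent spaces. Integrating Lemma 1(a) along it gives $\|w(x)-w(x')\|\le R\|x-x'\|/h$. For small $h$ it also gives

$$v^T(y(x)-y(x'))=\int_{[x',x]}\|\Pi_Sv\|^2\ge\frac{\|x-x'\|}{4R^2}.$$

At most $2d$ codewords are used by $x$ or $x'$. Each has $|v^Tb_i|\le3Rh+|v^Tx|\le4Rh$. The left side is therefore at most $4Rh\sqrt{2d}\,\|w(x)-w(x')\|$. This proves (8) for the pair.

By continuity of $w$, this argument applies to all $x'$ near any $x$ with $|S|\ge K+1$. If $|S|\le K$ and $N\ge K-r$, then $N\ge|S|-r$. Lemmas 5(c) and 3 thus give

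$$\mu\{|S|\ge K+1\}\ge\Pr[N\ge K-r]-\epsilon/2\ge\beta-\epsilon$$

for small $h$.

If $d\ge2K+1$, then $|S|\ge r+1\ge K+1$ along every segment considered above. It remains to treat $\|x-x'\|>2Rh$. Such points share no active atom, so $w(x)^Tw(x')\le0$. By Lemma 1(b), for small $h$,

$$\frac2\lambda\ge\|w(x)-w(x')\|\ge\|w(x)\|\ge\frac{\|y(x)\|}{\sqrt d}\ge\frac{1-\lambda}{2\sqrt d}.\qquad\square$$

For any fixed $C$ and large $m$, the local form of (8) implies $C$-faithfulness. Hence $\beta$ is exactly the supremum of the limiting faithful fractions over sequences with $\Delta\to0$. When (8) holds for all pairs, so does (3), with $C=2D$.

## 4 Learning an Optimal Dictionary

The tube dictionaries are within a constant factor of the least excess loss. We now show that removing this factor destroys their advantage. Call a sequence $B_m$, with $m$ codewords each, *asymptotically optimal* if $\Delta(B_m)=(1+o(1))\Delta_m^*$. Exact minimizers of (2) are an example.

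Two changes to the dictionary reveal the structure of such a sequence. The first projects the codewords onto $\mathcal X$. It lowers the loss unless the tight atoms already lie in the tangent plane after magnification.

The second moves each codeword by $\varepsilon h$ in a random direction. With the weights held fixed, this costs $O(\varepsilon^2h^2)$ on average. But where (7) has two minimizers, choosing the better one after the move saves order $\varepsilon h^2$. Optimality therefore rules out ties.

**Lemma 6.** *Let $B_m$ be asymptotically optimal and $h=m^{-1/K}$. Every subsequence has a further subsequence along which inputs $x_h\sim\mu$ can be coupled so that the following hold almost surely. The hypotheses of Lemma 4 are satisfied. The points $(u_i)_{i\in I}$ lie in $\mathcal T_x$ and are affinely independent. Problem (7) has a unique minimizer, and it is positive on all of $I$.*

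**Theorem 3.** *For every asymptotically optimal sequence and every $C>0$,*

$$\mu(F_C(B_m))\to(1-\lambda)^K .$$

*Proof.* It suffices to work along the subsequences of Lemma 6. By Lemma 4(b), almost surely the active set and the tight set both eventually equal $I$. By Lemma 4(c), $A(x_h)$ tends to a projection of rank $|I|-1$. Hence $\Pr[N\ne|S|-1]\to0$, and Lemma 3 shows that $|S|-1$ converges in law to $\mathrm{Bin}(K,1-\lambda)$.

By Lemmas 2 and 1(b), the faithful points with $|S|\le K$ have measure tending to zero.

Suppose instead that $|I|=K+1$. The active atoms are then independent and all other atoms are slack, so the active set is constant near $x_h$. Also $L=\mathcal T_x$, so $hB_S^\dagger$ tends to a matrix that is injective on $\mathcal T_x$. The code is therefore $C$-faithful at $x_h$ for small $h$. This case has probability $(1-\lambda)^K$. □

## 5 Projecting the Data

We return to the setting of [1]. Let $\mathcal X_0\subset S^{p-1}$ and its distribution satisfy the assumptions of §2. A matrix $T\in\mathbb R^{d\times p}$ that does not vanish on $\mathcal X_0$ produces the renormalized data $\phi(x)=Tx/\|Tx\|$. Codes and losses now refer to $\phi(x)$, while distances refer to the original points.

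**Corollary 1.** *(a) Let $T$ be uniformly random with $d$ orthonormal rows, where $2K+2\le d\le p$. Almost surely, there are dictionaries with $m\to\infty$ and $\Delta=O(m^{-2/K})$ that satisfy (8) for all pairs in $\mathcal X_0$, with $D$ depending also on $T$. Asymptotically optimal dictionaries have faithful fraction tending to $(1-\lambda)^K$.*

*(b) Let $d\le2K$. For every $T$ and $C$ there is a $\Delta_0>0$ such that no dictionary with $\Delta<\Delta_0$ satisfies (3) for all pairs in $\mathcal X_0$.*

*Proof.* (a) We use Whitney's dimension count [18]. The lines through the origin in the spaces $\mathrm{span}\{x,x'\}$ form a smooth family with $2K+1$ parameters. Those in the spaces $\mathbb Rx\oplus\mathcal T_x$ form one with $2K$ parameters. A random subspace of codimension $d\ge2K+2$ almost surely contains none of them. Then $\phi$ is an embedding, hence bi-Lipschitz, and Theorems 2 and 3 apply to its image.

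(b) Since $w$ is Lipschitz, (3) forces $\phi$ to be an embedding. The code is then $C\,\mathrm{Lip}(\phi)$-faithful on the whole image. For small $\Delta$ this contradicts Theorem 1. □

At $d=2K+1$, the same arguments show that (8) is attainable for all pairs exactly when $\phi$ is an embedding.

As an illustration, the limiting faithful fractions for an embedded manifold with $K=10$ and $\lambda=0.3$ are as follows.

| $d$ | 11 | 13 | 14 | 16 | 20 | $\ge21$ |
|---|---|---|---|---|---|---|
| Supremum over sequences with $\Delta\to0$ | 0.028 | 0.383 | 0.650 | 0.953 | $1-0.3^{10}$ | 1 |
| Minimizers of the expected loss | 0.028 | 0.028 | 0.028 | 0.028 | 0.028 | 0.028 |

## 6 Conclusion

For normalized data on a closed $K$-dimensional manifold, lasso codes on dictionaries with vanishing excess loss can satisfy (3) for all pairs exactly when $d\ge2K+1$. Below this threshold the best limiting faithful fraction is (4). Minimizing the expected loss gives only $(1-\lambda)^K$. So in this regime, no number of projections allows the residual terms in Theorem 3 of [1] to be dropped. Once $d\ge2K+1$ they can be dropped by accepting a constant factor more excess loss.

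These results concern noiseless data and the population objective. Theorems 2 and 3 take $m\to\infty$ with the manifold and $\lambda$ fixed. We have not optimized the distortion in (8), and we do not claim that it is close to one.

## Supplemental Material

### Proof of Lemma 1

(a) The optimality conditions identify $x-y$ as the projection of $x$ onto $\{z:a^Tz\le\lambda\text{ for all atoms }a\}$. So $y$ is continuous. They also give $\lambda\|w\|_1=(x-y)^Ty$, so the solution set is

$$\{w:\ Bw=y,\ \lambda\|w\|_1\le(x-y)^Ty\}.$$

The solution set of a fixed system of linear inequalities is Lipschitz in the right-hand side, in Hausdorff distance, wherever it is nonempty [19]. Its point of least norm is therefore continuous in $x$.

The formula for $y$ follows from $y\in V$ and $B_S^T(x-y)=\lambda\mathbf 1$. Small changes of the active weights along $\ker B_S$ preserve optimality. The least norm weights are thus orthogonal to $\ker B_S$ and equal $B_S^\dagger y$. Both maps are continuous with finitely many affine pieces, hence Lipschitz.

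(b) The function $z\mapsto\frac12\|x-z\|^2+\lambda\|z\|$ is 1-strongly convex, with minimum $\lambda-\lambda^2/2$ at $(1-\lambda)x$. Since $\|w\|_1\ge\|y\|$, we get $\|g\|^2\le2\delta$. The identity $\lambda\|w\|_1=(x-y)^Ty$ gives $\lambda\|w\|_1\le\|y\|$ and

$$2\delta=(1-\lambda)^2-\|y\|^2 . \tag{9}$$

In particular $\|y\|\le1$.

(c) Putting weight $1-\lambda$ on the nearest atom gives the upper bound. Let $\lambda_{\max}=1-t^2/2\ge0$. If $\lambda_{\max}\le\lambda$, then $y=0$. Otherwise $\lambda x/\lambda_{\max}$ belongs to the set onto which $x$ is projected, so

$$\|y\|\le1-\lambda/\lambda_{\max}\le1-\lambda-\lambda t^2/2 .$$

In both cases (9) gives the lower bound. □

### Proof of Lemma 2

Almost every $x$ is a density point, in $\mathcal X$, of the set of inputs with the same $S$. That set then approaches $x$ along every tangent direction. By Lemma 1(a), faithfulness implies $\|B_S^\dagger v\|\ge1/C$ for every unit $v\in\mathcal T_x$. Thus $\Pi_S$ is injective on $\mathcal T_x$, and $\dim V\ge K$.

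If $\dim V=K$, then $\Pi_S\mathcal T_x=V$. Since $S$ is nonempty, $y\ne0$. So some unit $v\in\mathcal T_x$ has $\Pi_Sv=\sigma y$, and then $\sigma\|y\|^2=v^Ty=v^Tg$. It follows that

$$\frac1C\le\|B_S^\dagger v\|=|\sigma|\,\|w\|\le\frac{\|g\|}{\lambda\|y\|}.$$

Therefore $\lambda(1-\lambda)\le\lambda\|y\|+\lambda\|g\|\le(C+1)\|g\|$. □

### Proof of Lemma 3

Fix a complex $z\neq1$ with $|z|=1$. Since $\mathbb E[z^N\mid x]=\det(\mathrm{Id}+(z-1)A(x))$, it suffices to prove

$$\Big|\int\det(\mathrm{Id}+(z-1)A)\,d\mu-(\lambda+(1-\lambda)z)^K\Big|\le|z-1|\,\Gamma\,\|g\|_{L^2(\mu)} . \tag{10}$$

Indeed, dividing the difference by $z-1$ gives the polynomial whose coefficient of $z^{j-1}$ is the difference of tails in the lemma. Each coefficient is bounded by the maximum modulus on the unit circle, and $\|g\|_{L^2(\mu)}^2\le2\Delta$.

**Smooth maps.** First let $y$ be any smooth map with symmetric Jacobian $0\preceq Dy\preceq\mathrm{Id}$. Define $g$ as before and $A$ from $P\,Dy\,P$. For $0\le t\le1$ put

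$$Y_t=x+(z-1)\big((1-\lambda)x+tg\big).$$

Then $DY_t=\mathrm{Id}+(z-1)H_t$ with $0\preceq H_t\preceq\mathrm{Id}$, so $\|DY_t\|\le1$. Let $J_t$ be the determinant of $P\,DY_t$ on $\mathcal T_x$. The difference in (10) is $\int(J_1-J_0)\,d\mu$.

Passing to the orientation double cover if necessary, assume that $\mathcal X$ is oriented. In a local oriented orthonormal frame $e_1,\dots,e_K$, define the forms

$$\alpha_i=e_i^TdY_t,\qquad \hat\alpha_i=(-1)^{i-1}\bigwedge_{j\ne i}\alpha_j,\qquad \eta=\sum_i(e_i^Tg)\,\hat\alpha_i .$$

The form $\eta$ does not depend on the frame: it is the volume form contracted with $Pg$ and pulled back by $P\,DY_t$. We have $\alpha_1\wedge\dots\wedge\alpha_K=J_t\,\mathrm{vol}$ and $\partial_t\alpha_i=(z-1)e_i^Tdg$. Hence

$$d\eta=\frac{\partial_tJ_t}{z-1}\,\mathrm{vol}+\sum_i(g^Tde_i)\wedge\hat\alpha_i+\sum_i(e_i^Tg)\,d\hat\alpha_i . \tag{11}$$

To estimate this at a point, choose a frame that diagonalizes $PH_tP$ there and has zero covariant derivative there. Each $\alpha_i$ is then a multiple of the $i$th coordinate form, with coefficient of modulus at most one. Also $\|de_i(e_j)\|\le1/\tau$.

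The first sum in (11) is thus at most $K\|g\|/\tau$ in modulus. Since $d\alpha_j=de_j^T\wedge dY_t$, we have $|d\alpha_j(e_i,e_j)|\le2/\tau$. The second sum is thus at most $2(K-1)\sqrt K\|g\|/\tau$. Finally, $|df\wedge\eta|\le\|\nabla f\|\,\|g\|$.

Stokes' theorem gives $\int f\,d\eta=-\int df\wedge\eta$. With the Cauchy–Schwarz inequality,

$$\Big|\int\partial_tJ_t\,d\mu\Big|\le|z-1|\,\Gamma\,\|g\|_{L^2(\mu)} .$$

Integrating over $t$ proves (10).

**The lasso fit.** Mollify $y$ in $\mathbb R^d$. The resulting Jacobians are averages of projections $\Pi_S$, so the smooth case applies.

Two Lipschitz maps on $\mathcal X$ have the same derivative almost everywhere on the set where they agree. So at almost every $x\in\mathcal X$, all affine pieces of $y$ that take the value $y(x)$ at $x$ have the same derivative along $\mathcal T_x$. By continuity, only these pieces occur near $x$. The mollified map therefore gives exactly $A(x)$ once the mollifier is narrow enough. Dominated convergence proves (10). □

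### Proof of Lemma 4

In this proof $\lambda$ in finite-$h$ expressions means the penalty of that problem.

By Lemma 1, $\delta=O(h^2)$ and $\theta-x_h=O(h)$. Tight atoms maximize $\theta^Ta$ and all atoms have unit length, so tight atoms are nearest to $\theta$. They are therefore within $O(h)$ of $x_h$. Eventually their indices lie in a fixed finite set with finite limits.

Apply (6) to the solution. Since $s\le1/\lambda$, it gives $s-1+\lambda=O(h)$, and then

$$\frac{2\delta}{h^2}=\Big(\frac{s-1+\lambda}h\Big)^2+(1-\lambda)Q_u(\pi)+o(1).$$

Compare this with total weight $1-\lambda$ and any fixed, finitely supported probability vector. We obtain $(s-1+\lambda)/h\to0$ and $Q_u(\pi)\to Q^*(u)$. This proves (a) and the second claim of (b), including the existence of a minimizer.

It follows that $g/h\to(1-\lambda)\bar u$ and $(\theta-x_h)/h\to c$. An index outside $I$ is thus eventually not nearest to $\theta$. This completes (b).

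For (c), say $1\in S$. The vectors $a_1$ and $(a_i-a_1)/h$ converge to $x$ and $u_i-u_1$. These limits are independent because $u_i\perp x$. This gives the limit of $\Pi_S$, and shows that the coordinates $(k_i)$ of $\Pi_Sv$ in this basis converge for each $v$.

The entries of $hB_S^\dagger v$ are $k_i$ for $i\ne1$, and $hk_1-\sum_{i\ne1}k_i$ for $i=1$. Their limits all vanish exactly when $v\perp L$. □

### Proof of Lemma 5

**The dictionary.** Choose a maximal symmetric $h$-separated set of *centers* in $\mathcal X$. There are $\Theta(h^{-K})$ centers, and each point of $\mathcal X$ is within $h$ of one.

For one center $q$ from each opposite pair, fix an orthonormal basis of $\mathcal N_q$. For each of the $2r$ signed basis vectors $e$, include a codeword

$$b=\frac{q+h(M\nu+\zeta)}{\|q+h(M\nu+\zeta)\|}.$$

Here $\nu\in\mathcal N_q$ is a unit vector within $1/(2\sqrt r)$ of $e$, and $\zeta\in q^\perp$ has $\|\zeta\|\le1/M$. We require $M\ge1$ and $M^2\ge4\sqrt r$. The atom $-b$ has center $-q$ and direction $-\nu$. If $r=0$, use one codeword per pair of centers and omit all normal terms below. Lemma 1(c) gives $\Delta\le(M+2)^2h^2/2$.

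**Bounds that do not depend on $M$.** Take any sequence $h\to0$ with inputs $\tilde x$ as in the lemma. Up to scaling, (1) at $\tilde x$ is the problem at $\tilde x/\|\tilde x\|$ with penalty $\lambda/\|\tilde x\|$. Number the atoms by distance from this input. The centers are separated, so Lemma 4 applies along a subsequence.

Write the limits as $u_i=t_i+n_i$, with $t_i\in\mathcal T_x$ and $n_i\in\mathcal N_x$, and split $c=c_{\mathcal T}+c_{\mathcal N}$ likewise. Then $\|n_i-M\nu_i\|\le1/M$, so $\big|\|n_i\|^2-M^2\big|\le3$. In this step, implied constants depend only on $\lambda$ and $r$.

The atoms of a nearest center have $\|t_j\|\le2$. For every $n\in\mathcal N_x$, one of them satisfies

$$n_j^Tn\ge M\|n\|/(4\sqrt r). \tag{12}$$

So a convex combination of these $n_j$ vanishes, which gives $Q^*(u)\le\lambda M^2+O(1)$. On the other hand, $Q^*(u)\ge\lambda(M^2-3)+(1-\lambda)\|\bar u\|^2$. Hence $\bar u$ and $c$ are $O(1)$.

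The quantity

$$\varphi_i=\|u_i-c\|^2-M^2-\|c_{\mathcal N}\|^2=\|t_i-c_{\mathcal T}\|^2-2n_i^Tc_{\mathcal N}+O(1)$$

takes its least value $\varphi$ on $I$. Averaging against a minimizer $\pi$ gives $\varphi\ge-O(1)$, since $c_{\mathcal N}$ is a negative multiple of $\sum\pi_in_i$. Using (12) with $n=c_{\mathcal N}$ gives $\varphi\le O(1)-M\|c_{\mathcal N}\|/(2\sqrt r)$. Therefore $M\|c_{\mathcal N}\|$ and $\varphi$ are both $O(1)$. For some $R_0=R_0(\lambda,r)$ we conclude that

$$\|t_i\|\le R_0\quad\text{and}\quad(u_i-\bar u)/M=\nu_i+O(1/M)\qquad(i\in I). \tag{13}$$

**Choosing general position.** Call two atoms *neighbors* if their centers are within $(2R_0+3)h$. For small $h$, the number of neighbors of an atom is bounded in terms of $K,\lambda,r$. By (13), the atoms indexed by $I$ are eventually mutual neighbors.

Order the codewords and choose the directions $\nu$ one at a time. Keep each a fixed distance from the span of any $r-1$ or fewer directions of earlier neighbors, projected onto $\mathcal N_q$. This excludes thin neighborhoods of boundedly many proper subspaces. It is therefore possible with a distance depending only on $K,\lambda,r$. In every limit configuration:

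- **(G1)** The matrix of any $r$ or fewer directions of mutual neighbors has least singular value at least $\gamma=\gamma(K,\lambda,r)>0$.

Now fix $M$ large in terms of $\gamma,\epsilon,\lambda,r$, and choose the vectors $\zeta$ one at a time. Represent an earlier neighbor $a$ by the projection of $(a-q)/h$ onto $q^\perp$. Keep $M\nu+\zeta$ a fixed distance from the affine span of any $d-1$ or fewer such points. Keep its tangential part a fixed distance from the affine span of the tangential parts of any $K$ or fewer.

These conditions remove boundedly many thin slabs from the ball of radius $1/M$. They can be met with a distance independent of $h$. By avoiding a further null set, also keep $b$ off the affine span of any $d$ earlier neighbors. In every limit configuration:

- **(G2)** Any $d$ or fewer mutual neighbors are affinely independent.
- **(G3)** Any $K+1$ mutual neighbors have affinely independent tangential parts.

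**Verification.** If the lemma failed for every $R$, there would be violations along a sequence with $h\to0$ and $R\to\infty$. Pass to a subsequence as above on which $S$ is constant and the normalized weights tend to $\pi$. Then $\operatorname{supp}\pi\subset S\subset I$.

At most $d$ atoms are tight. Otherwise, by (G2), the first $d$ of them would span the hyperplane $\theta^Ta=1$, and the next was chosen off it. So the tight atoms are affinely independent. Their hyperplane misses the origin, so they are linearly independent, and the solution is unique.

Averaging (13) gives $\|\sum\pi_i\nu_i\|=O(1/M)$. If $|S|\le r$, then (G1) bounds this norm below by $\gamma/\sqrt r$, which is impossible for our large $M$. The remaining bounds in (a) follow from (13) and Lemma 4(c).

If $|S|\ge K+1$, then (G3) gives $PL=\mathcal T_x$. So the limit of $\Pi_S$ is injective on $\mathcal T_x$, which gives (b).

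For (c), take $r$ indices in $S$. By (13) and (G1), the vectors $u_i-\bar u$ span an $r$-dimensional subspace of $L$ whose unit vectors have tangential part $O(1/(\gamma M))$. The limit of $A$ is thus a sum of two positive semidefinite operators. One has rank at most $|S|-1-r$, and the other has trace less than $\epsilon$.

By Weyl's inequalities, the eigenvalues of $A$ after the largest $|S|-1-r$ eventually sum to less than $\epsilon$. The event $N\ge|S|-r$ requires a success among the corresponding coins. This gives (c), so no violating sequence exists. □

### Proof of Lemma 6

Asymptotic optimality means that no dictionary of $m$ codewords improves on $B_m$ by more than $o(h^2)$.

**A random limit.** Draw $x_h\sim\mu$. Then draw $x_h'$ uniformly from the points of $\mathcal X$ within $h$ of $x_h$. Number the atoms by distance from $x_h'$ and set

$$v=(x_h-x_h')/h,\qquad U_i=(a_i-x_h')/h,$$

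with $U_i=\infty$ for $i>2m$. The triple $(x_h',v,U)$ takes values in a compact metrizable space. Pass to a subsequence that converges in law, and use Skorokhod's representation to make the convergence almost sure. The limit configuration is $u_i=U_i-v$.

Before the limit, $U$ is a function of $x_h'$. The conditional law of $v$ approaches the uniform law on the unit ball of $\mathcal T_{x_h'}$, uniformly in $x'_h$. So in the limit, *given $(x,U)$, the vector $v$ is uniform on the unit ball of $\mathcal T_x$.*

The expected number of atoms within $Rh$ of $x_h$ is $O(R^K)$. By Lemma 1(c), the mean squared distance to the nearest atom is $O(h^2)$. Fatou's lemma shows that the limit is almost surely locally finite and has a finite point. Since the atoms are ordered by distance, the hypotheses of Lemma 4 hold.

**The points indexed by $I$ are tangential.** Distance to the nearest atom is 1-Lipschitz and $f$ is positive. So this distance tends to zero uniformly on $\mathcal X$, and so do $\delta$ and $g$. Active atoms are nearest to $\theta$, so they approach their input uniformly. By (6), $s\to1-\lambda$ uniformly.

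Replace every codeword in a fixed tubular neighborhood of $\mathcal X$ by its nearest point on $\mathcal X$. Let $\delta'$ be the new excess. An active rescaled atom $u_i$ becomes $Pu_i+o(1)\|u_i\|$, uniformly. Keeping the old weights in (6) gives $\delta'\le(1+\epsilon_m)\delta$ on $\mathcal X$, for some $\epsilon_m\to0$.

The variables $((1+\epsilon_m)\delta-\delta')/h^2$ are nonnegative, and by optimality their means tend to zero. Also, (6) gives

$$\limsup\delta'/h^2\le(1-\lambda)Q_{Pu}(\pi)/2$$

for every finitely supported $\pi$. Fatou's lemma and Lemma 4(a) now imply that almost surely $Q_{Pu}(\pi)\ge Q^*(u)$ for all such $\pi$.

But $Q_u=Q_{Pu}+Q_{u-Pu}$. So a minimizer of $Q_u$ is supported in $\mathcal T_x$, and it also minimizes $Q_{Pu}$, with the same point $c\in\mathcal T_x$. Let $\rho$ be the distance from $c$ to its support. Optimality for $Q_{Pu}$ gives $\|Pu_j-c\|\ge\rho$ for every $j$. For $j\in I$,

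$$\rho^2=\|Pu_j-c\|^2+\|u_j-Pu_j\|^2 ,$$

so $u_j\in\mathcal T_x$.

Moreover $\rho>0$ almost surely. Otherwise $\bar u=c$, so $c=0$ and $v$ equals some $U_i$.

**The minimizer is unique.** Fix $\varepsilon>0$. Replace each codeword $b$ by $b\cos(\varepsilon h)+\xi\sin(\varepsilon h)$, where the $\xi$ are independent uniform unit vectors in $b^\perp$. Call the new excess $\delta^\varepsilon$. With the old weights, the expected squared error is

$$\|x_h-y\cos(\varepsilon h)\|^2+\|w\|^2\sin^2(\varepsilon h).$$

Thus $\mathbb E_\xi\delta^\varepsilon\le\delta+C_1\varepsilon^2h^2$, with $C_1=C_1(\lambda)$. The variables $(\delta-\mathbb E_\xi\delta^\varepsilon)/h^2+C_1\varepsilon^2$ are nonnegative. By optimality their means are at most $C_1\varepsilon^2+o(1)$.

Atoms near $x_h$ belong to distinct codewords. Their perturbations therefore converge in law to independent uniform unit vectors $\xi_i\in x^\perp$. Put

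$$G_\varepsilon=Q^*(u)-\mathbb E_\xi Q^*(u+\varepsilon\xi).$$

Lemma 4(a), bounded convergence in $\xi$ and Fatou's lemma show that $G_\varepsilon+C_2\varepsilon^2$ is nonnegative with mean at most $C_2\varepsilon^2$, where $C_2=2C_1/(1-\lambda)$. Divide by $\varepsilon$ and apply Fatou's lemma along $\varepsilon=1/k$. This gives $\liminf G_\varepsilon/\varepsilon=0$ almost surely.

Every minimizer $\pi$ satisfies

$$Q_{u+\varepsilon\xi}(\pi)\le Q^*(u)+2\varepsilon\lambda\sum_i\pi_i\,\xi_i^T(u_i-c)+\varepsilon^2 .$$

If $\pi\ne\pi'$ are both minimizers, taking the better of the two gives

$$G_\varepsilon\ge\varepsilon\lambda\,\mathbb E_\xi\Big|\sum_i(\pi_i-\pi_i')\,\xi_i^T(u_i-c)\Big|-\varepsilon^2 .$$

The expectation is positive, because the vectors $u_i-c\in x^\perp$ have length $\rho>0$ for $i\in I$. This contradicts the limit above. So the minimizer $\pi$ is almost surely unique.

**The support is all of $I$.** Let $J=\operatorname{supp}\pi$. From $(1-\lambda)\bar u+\lambda c=0$ we get

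$$v=(1-\lambda)(\bar u+v)+\lambda(c+v).$$

The point $\bar u+v$ lies in $\operatorname{aff}U_J$. The point $c+v$ lies in the set of points of $\mathcal T_x$ equidistant from $U_I$. That set is an affine space of dimension $K-\dim\operatorname{aff}U_I$.

If $\dim\operatorname{aff}U_J<\dim\operatorname{aff}U_I$, then $v$ lies in a proper affine subspace of $\mathcal T_x$ determined by $(x,U,I,J)$. There are countably many pairs of finite sets $I,J$, and $v$ is conditionally uniform. So almost surely the two affine spans coincide.

Suppose that $(u_i)_{i\in J}$ is affinely dependent, or that $I\ne J$. In either case there is a nonzero vector $\psi$, supported on $I$ and nonnegative outside $J$, with $\sum\psi_i=0$ and $\sum\psi_iu_i=0$. For small $t>0$, the probability vector $\pi+t\psi$ is supported on $I$ and has the same $\bar u$. It is thus a second minimizer, which is impossible. Hence $I=J$, and these points are affinely independent. □
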